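# Which Generator Placements Guarantee an Efficient Equilibrium in the Locational Marginal Pricing Mechanism

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang and Jain proved that the locational marginal pricing (LMP) game has an efficient Nash equilibrium if every node has at least two generators. We determine exactly which networks and generator placements give this guarantee, for DC power flow with inelastic demand, convex costs and no pivotal generator. Call a generator *exposed* if, without meeting another generator, it can reach a 2-connected block that generation enters at three or more nodes. If no generator is exposed and price ties are resolved upward, an efficient equilibrium always exists. Under any other tie-breaking rule, nearly efficient approximate equilibria exist, provided some dispatch leaves all lines slack. If even one generator is exposed, the worst-case price of stability is unbounded under every tie-breaking rule, even with arbitrary convex bids. For bids with a bounded number of segments, efficiency can then fail at almost every choice of admittances. The same condition determines which generators can be paid more per unit than every rival offers, under both LMP and the Power Network Second Price mechanism.

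## I. Introduction

In a wholesale electricity market, the system operator collects offers, computes the cheapest dispatch that the network can carry, and pays each generator the price at its node. Costs, loads and line ratings change often, while the graph of the network and the locations of the generators change slowly. It is therefore useful to know what the graph and the locations alone imply about strategic behavior.

Tang and Jain [1] gave a condition of this kind. Their *monopoly-free condition* asks for at least two generators at each node, and it guarantees an efficient Nash equilibrium. They also gave a three-node path that has no equilibrium under their tie-breaking rule, although no generator is pivotal. This suggests that a generator which is alone at its node is a source of trouble. We ask which such generators really are.

The closest later results use essentially the same condition. Cherukuri and Cortés [2] require zero or at least two generators at each node, in a game with linear bids. Dahlin and Jain [3] carry the conditions of [1] over to a two-stage market. Lin and Bitar [4] and Xiao, Bandi and Wei [5] bound the efficiency loss for scalar bids, under different equilibrium concepts. Holmberg and Philpott [6] study radial networks with demand shocks, and Hu and Ralph [7] give sufficient conditions and counterexamples for existence under congestion. Anshelevich and Sekar [8] relate monopolies to efficiency in a game where sellers price edges. We know of no earlier necessary and sufficient condition on the placement.

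Two familiar ideas enter our proofs. Steep offers can support many outcomes of a uniform-price auction [9], [10]. Loop flows can distort prices and create market power [11], [12].

Assuming throughout that no generator is pivotal, we prove the following.

1. If some generator is exposed, there are instances in which every equilibrium costs an arbitrarily large multiple of the optimum (Theorem 1). This concerns the best equilibrium, whereas the unbounded ratio in [1] concerns the worst.
2. For bids with boundedly many segments, one exposed generator destroys the guarantee of efficiency at almost every admittance vector (Theorem 2).
3. If no generator is exposed and price ties are resolved upward, an efficient equilibrium exists (Theorem 3). This covers every placement on every tree, and it completes the characterization (Theorem 4).
4. The exposed generators are exactly those that can be paid more per unit than the highest rival offer (Theorem 5).

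## II. Dispatch and Prices

### A. The Dispatch Problem

A *layout* is a connected simple graph $G$ with $N\ge2$ generators placed at its nodes. An *instance* on the layout consists of positive line admittances $Y$, positive line capacities $C$, nonnegative nodal demands with total $D>0$, and costs $c_k$. Each $c_k$ is convex, nondecreasing and twice differentiable, with $c_k(0)=0$.

A *DC flow* carries $Y_{ij}(\theta_i-\theta_j)$ from $i$ to $j$, for some angles $\theta$. A *transfer* is a DC flow with one source and one sink. No line carries more than the total amount injected.

Outputs $x$ with $\sum_kx_k=D$ determine a flow $f_\ell(x)$ on each directed line $\ell$. The two directions of a line have the same capacity. The feasible dispatches form the polytope
$$P=\Big\{x\ge0:\ \sum_kx_k=D,\ \ f_\ell(x)\le C_\ell\ \text{ for all }\ell\Big\}.$$
A dispatch is *efficient* if it attains $\mathrm{OPT}=\min_{x\in P}\sum_kc_k(x_k)$. Every instance is required to satisfy the following assumption from [1].

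**Assumption 1 (no pivotal generator).** For each $n$, some $x\in P$ has $x_n=0$.

An instance is *strictly feasible* if no line constraint binds at some $x\in P$.

### B. Bids and Outcomes

The three-dimensional bid $(p,s,q)$ of [1], with $0\le p\le q$ and $s\ge0$, is the function that vanishes at zero, has slope $p$ up to $s$, and has slope $q$ afterwards. A *bid format* is any set of convex nondecreasing functions on $\mathbb R_+$ that vanish at zero, provided it includes all three-dimensional bids.

Given bids $b$, the operator minimizes $\sum_kb_k(x_k)$ over $P$. An *outcome* $(x,\pi)$ consists of a minimizer and optimal dual prices, where $\pi_k$ is the price at the node of generator $k$. By the KKT conditions, $(x,\pi)$ with $x\in P$ is an outcome exactly when there are multipliers $\mu_\ell\ge0$, zero on slack lines, such that
$$b_k(y)\ge b_k(x_k)+\pi_k(y-x_k)\quad\text{for all }k\text{ and }y\ge0,\tag{1}$$
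$$\sum_k\pi_k(x'_k-x_k)=\sum_\ell\mu_\ell\big(C_\ell-f_\ell(x')\big)\quad\text{whenever }\sum_kx'_k=D.\tag{2}$$
Any optimal prices form an outcome with any optimal dispatch. The payoff of generator $k$ is $\pi_kx_k-c_k(x_k)$.

## III. The Game and the Layout

### A. Equilibria and Deviations

A *tie-breaking rule* selects an outcome for each bid profile. The rule in [1] minimizes prices lexicographically. The *highest-price rule* instead maximizes $(\pi_1,\dots,\pi_N)$ lexicographically, and resolves dispatch ties arbitrarily. The maximum exists because the optimal prices form a polyhedron that is bounded above by (1).

A bid profile is an *$\varepsilon$-equilibrium* if no generator can gain more than $\varepsilon$ by changing its bid. A Nash equilibrium (NE) is the case $\varepsilon=0$.

Fix the bids of the rivals of $n$, and define the residual cost
$$R(y)=\min\Big\{\sum_{k\ne n}b_k(x_k):\ x\in P,\ x_n=y\Big\}.$$
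This function is convex, and by Assumption 1 its domain is an interval $[0,\bar y]$. We say that $n$ *secures output $y$ at price $p$* if it has a three-dimensional bid under which every outcome has $x_n=y$ and $\pi_n\ge p$.

**Lemma 1.**

(a) Whatever $n$ bids, every outcome satisfies $R(x_n)=\sum_{k\ne n}b_k(x_k)$ and $R(y)\ge R(x_n)+\pi_n(x_n-y)$ for all $y\in[0,\bar y]$.

(b) If $0<y<z\le\bar y$ and $p=(R(y)-R(z))/(z-y)>0$, then $n$ secures $y$ at price $p$.

(c) Each generator has a bid that gives it a nonnegative payoff in every outcome.

*Proof.* For $x'\in P$, summing (1) over $k\neq n$ and using (2) gives
$$\sum_{k\ne n}\big[b_k(x'_k)-b_k(x_k)\big]\ge\pi_n(x_n-x'_n)+\sum_\ell\mu_\ell\big(C_\ell-f_\ell(x')\big).\tag{3}$$
The last sum is nonnegative, which proves (a).

For (b), let $n$ bid $(0,y,q)$ with $q>(R(0)-R(y))/y$. By convexity, $R$ is strictly decreasing on $[0,y]$, and its slopes beyond $y$ exceed $-q$. So $y$ is the only minimizer of $b_n+R$. Part (a), applied at $z$, gives $\pi_n\ge p$.

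For (c), bid the constant slope $c_n'(D)$. Then (1) with $y=0$ gives $\pi_nx_n\ge b_n(x_n)\ge c_n(x_n)$. ∎

### B. Exposed Generators

A *block* of $G$ is a maximal 2-connected subgraph or a bridge. All paths from a node $i$ to a block $B$ first meet $B$ at the same node, the *gate* of $i$ in $B$. A node of $B$ is its own gate. The gates of the generators are the *ports* of $B$. A *mesh* is a block with at least three ports.

**Definition.** Generator $n$ is *exposed* if some path from its node to a mesh contains no other generator, endpoints included. The path may consist of a single node.

For example, take a triangle with two generators at each corner, and attach trees carrying any generators to the corners. No generator is exposed. If one corner generator is removed, the one left at that corner becomes exposed.

We use two standard facts about blocks.

- **(B1)** The restriction of a DC flow to a block is the DC flow of that block with every injection moved to its gate.
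- **(B2)** Multiplying a DC flow by a separate constant on each block gives a DC flow. This holds because every cycle lies in one block.

## IV. Strategic Behavior of an Exposed Generator

Fix a layout with an exposed generator $n$. We build instances in which $n$ can exploit a costless rival $r$ whatever that rival offers. If the offer of $r$ is nearly flat and prices are nearly uniform, then $n$ gains by undercutting $r$. Otherwise $n$ gains by withholding output, because loop flow then forces the operator to reduce the output of $r$ as well.

### A. A Family of Instances

Take a shortest path that exposes $n$. It uses no line of a mesh, and it ends at the gate $o$ of $n$ in a mesh $B$. Let $W$ be the union of $\{o\}$ and the blocks whose lines the path uses. Each of these blocks has exactly two ports, namely the nodes where the path enters and leaves it. Hence $W$ contains no generator except $n$.

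Call the other generators with gate $o$ in $B$ *side generators*. Each lies in a component of $G-W$ that is disjoint from $B$ and is attached to $W$ at a single node.

Put all demand at $o$. Give the lines joining these components to $W$ a total capacity of at most $\delta$, so that the side generators together produce at most $\delta$. These lines carry no flow from the other generators. We will also constrain two directed lines $e,e'$ of $B$. All remaining lines get capacity $2D$ and never bind.

Let $h_k$ and $g_k$ be the flows on $e$ and $e'$ under a unit transfer from generator $k$ to $o$. By (B1), they depend on $k$ only through its gate in $B$. Given a generator $r$ with $h_r,g_r>0$, put
$$\alpha_k=1-h_k/h_r,\qquad\gamma_k=1-g_k/g_r.$$
Thus $\alpha_r=\gamma_r=0$, and $\alpha_k=\gamma_k=1$ for generators with gate $o$. In each application we will find a generator $w$ and numbers $\Gamma,D$ with
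$$0<\alpha_w<1<\gamma_w,\qquad1\le\Gamma\le2\gamma_w,\qquad D\ge4\gamma_w/\alpha_w.\tag{4}$$
Since $\alpha\ne\gamma$, the lines underlying $e$ and $e'$ are distinct. Give them capacities $h_r(D-1)$ and $g_r(D-\Gamma)$. Their constraints become
$$1\le\alpha\cdot x\le2D-1,\qquad\Gamma\le\gamma\cdot x\le2D-\Gamma.\tag{5}$$

The dispatch with $x_n=D$ leaves every line slack. The dispatch with $x_w=2/\alpha_w$ and $x_r=D-x_w$ is also feasible. So Assumption 1 and strict feasibility hold.

**Lemma 2.** Let $(x,\pi)$ be an outcome with
$$1<\alpha\cdot x\le D/2,\qquad\gamma\cdot x\le D/2,\qquad x_r\ge D/2.\tag{6}$$
Then $\pi_r=\lambda$, $\pi_n=\lambda+\mu$ and $\pi_w=\lambda+\gamma_w\mu$ for some $\lambda,\mu\ge0$. The function
$$E(t)=b_r(x_r-t)-b_r(x_r)+\lambda t$$
is convex and nondecreasing on $[0,x_r]$, with $E(0)=0$. The following hold whenever the stated price is positive.

(a) For $0<t\le D/2$, generator $n$ secures $x_n+t/2$ at price $\pi_n-2\mu-2E(t)/t$.

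(b) Let $0<y<x_n$ and $H>0$. Suppose that every $x'\in P$ with $x'_n=y$ satisfies $\gamma\cdot x'-\Gamma\ge H$ and $x_r-x'_r\ge H$. Then $n$ secures $y$ at price
$$\pi_n+\frac{\mu H+E(H)}{x_n-y}.$$

*Proof.* By (6), only $e'$ and the lines limiting the side generators can bind. Put $\lambda=\pi_r$ and $\mu=\mu_{e'}g_r$. Applying (2) to a shift of output from $r$ to $n$, or from $r$ to $w$, gives the price formulas. By (1) and $x_r>0$, we have $\lambda\ge0$ and $E\ge0$. Since $E$ is convex and $E(0)=0$, it is nondecreasing on $[0,x_r]$.

(a) Shifting $t$ units from $r$ to $n$ is feasible, so
$$R(x_n+t)\le R(x_n)-\lambda t+E(t).$$
Lemma 1(a) gives $R(x_n+t/2)\ge R(x_n)-\pi_nt/2$. Now apply Lemma 1(b) to these two outputs.

(b) In deriving (3), the slack in the inequality for $r$ is exactly $E(x_r-x'_r)$. The term for $e'$ in (3) equals $\mu(\gamma\cdot x'-\Gamma)$. Keeping both gives
$$R(y)-R(x_n)\ge\pi_n(x_n-y)+\mu H+E(H).$$
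Apply Lemma 1(b) again. ∎

### B. Price of Stability

**Theorem 1.** Suppose a layout has an exposed generator. For every $K\ge10$ it has a strictly feasible instance with $0<\mathrm{OPT}\le9$ in which every $1$-equilibrium costs more than $K$. This holds for every bid format and every tie-breaking rule.

*Proof.* Put $H=100K^3$, $D=512KH$ and $\delta=1/8$.

*Admittances.* Since $B$ is 2-connected, it contains paths from $o$ to two other ports that share only $o$. Remove $o$ from these paths, and extend them to a partition of the connected graph $B-o$ into connected sets $V_r$ and $V_w$. Choose generators $r$ and $w$ with gates in these sets. Let $e$ be a line from $V_r$ to $o$, and let $e'$ be a line from $V_r$ to $V_w$.

Assign total admittance $y_1=3K-1$ between $o$ and $V_r$, total $y_2=1$ between $o$ and $V_w$, and total $y_3=16H-1$ between $V_r$ and $V_w$. Admittances outside $B$ are arbitrary.

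Let the admittances inside $V_r$ and $V_w$ tend to infinity. Under a unit transfer all flows are at most one. So, with $\theta_o=0$, the angles stay bounded and their differences within each set tend to zero. They therefore converge to the angles of the contracted triangle. Up to a common positive factor, the limiting angles of $(V_r,V_w)$ are $(y_2+y_3,\,y_3)$ for a source in $V_r$, and $(y_3,\,y_1+y_3)$ for a source in $V_w$.

It follows that $(\alpha_k,\gamma_k)$ tends to $(0,0)$ for gates in $V_r$, and to $(1/(16H),\,3K)$ for gates in $V_w$. Fix finite admittances for which
$$|\alpha_k|,|\gamma_k|\le\frac1{8D}\quad\text{for gates in }V_r,$$
$$\frac1{32H}\le\alpha_k\le\frac1{8H},\quad2K\le\gamma_k\le4K\quad\text{for gates in }V_w.$$
With $\Gamma=\gamma_w+3$, condition (4) holds.

*Costs.* Let
$$c_r=0,\qquad c_n(y)=y,\qquad c_w(y)=6y+M\max(y-1,0)^3,$$
and let $c_k(y)=My$ for all other $k$. The dispatch $(x_n,x_w,x_r)=(3,1,D-4)$ is feasible and costs 9. Zero cost would require $x_r=D$, which is infeasible. Hence $0<\mathrm{OPT}\le9$.

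A feasible dispatch of cost at most $K$ has $x_n\le K$ and $x_w\le1+(K/M)^{1/3}$. The generators other than $n,w,r$ then produce at most $K/M$ in total. Fix $M$ large. From $\gamma\cdot x\ge\gamma_w+3$ and $\gamma_w\ge 2K$, every such dispatch satisfies
$$2\le x_n\le K,\qquad x_w\ge1/2,\qquad x_r\ge D-K-2.$$
It also satisfies (6).

*The effect of withholding.* Let $x'\in P$ have $x'_n=1/2$. The side generators contribute at most $1/8$ to $\alpha\cdot x'$, and so do the generators with gates in $V_r$. By (5), those with gates in $V_w$ contribute at least $1/4$. Thus
$$\sum_{k\text{ with gate in }V_w}x'_k\ge2H.\tag{7}$$
Consequently $\gamma\cdot x'-\Gamma\ge4KH-\tfrac18-(4K+3)\ge H$. If $x$ costs at most $K$, then also $x_r-x'_r\ge2H-K-2\ge H$.

*Deviations.* Suppose a $1$-equilibrium has an outcome $(x,\pi)$ of cost at most $K$, and write $\Lambda=\pi_w$. Lemma 1(c) gives $(\Lambda-6)x_w\ge-1$, so $\Lambda\ge4$. Since $\pi_n\le\Lambda$, the payoff of $n$ is at most $K\Lambda$. Put $d=E(8K)/(8K)$.

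Suppose first that $\mu+d<\Lambda/(40K)$. Then
$$\pi_n-2\mu-2d=\Lambda-(\gamma_w+1)\mu-2d\ge7\Lambda/8.$$
By Lemma 2(a) with $t=8K$, generator $n$ can earn at least $4K(7\Lambda/8-1)\ge5K\Lambda/2$.

Suppose instead that $\mu+d\ge\Lambda/(40K)$. Convexity gives $E(H)\ge dH$. By Lemma 2(b), generator $n$ secures output $1/2$ at price $(\mu+d)H/K\ge5K\Lambda/2$. It then earns at least $5K\Lambda/4-1/2$.

In both cases $n$ gains more than 1, a contradiction. ∎

### C. Generic Admittances

Theorem 1 uses very unequal admittances. The failure of exact efficiency does not need them. Call $Y$ *generic* on $B$ if every unit transfer between two distinct nodes of $B$ gives pairwise distinct angles to the nodes of $B$.

**Lemma 3.** Almost every $Y$ is generic on $B$.

*Proof.* The argument is in the spirit of [13]. Each angle difference is a rational function of $Y$. So it suffices to find, for each source $i$ and sink $j$, one $Y$ that makes all angles distinct.

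By the $st$-numbering theorem [14], the nodes of a 2-connected graph can be given distinct numbers so that $i$ is highest, $j$ is lowest, and every other node has both a higher and a lower neighbor. Each line then lies on a descending path from $i$ to $j$. Summing one such path for each line gives a flow that is positive on every line, in the descending direction. Let each admittance be this flow divided by the difference of the numbers at the ends of the line. The numbers are then the angles of a transfer from $i$ to $j$. ∎

**Theorem 2.** Suppose a layout has an exposed generator, and bids are piecewise linear with at most $J$ segments, for some fixed $J\ge2$. For almost every $Y$, there is a strictly feasible instance with admittances $Y$ that has no efficient NE under any tie-breaking rule.

*Proof.* Let $Y$ be generic on $B$. While choosing $e$ and $e'$, we index $h$ and $g$ by the ports other than $o$.

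*The two lines.* Let $e=(v,o)$ be any line of $B$ into $o$. The inverse of the Laplacian grounded at $o$ is symmetric. Hence $h_k=Y_e(\theta_k-\theta_o)$, where $\theta$ are the angles of the unit transfer from $v$ to $o$. The sink of a transfer has the lowest angle, so the $h_k$ are positive and distinct. Let $w$ be the port with the smallest $h_k$.

Take a port $j\ne o,w$. Under the transfer from $j$ to $o$, every line of $B$ at $w$ carries nonzero flow. So some line $e'$ carries flow into $w$, and $g_j>0$. On the other hand $g_w<0$, because the source of a transfer has the highest angle.

Among the ports that maximize $g_k/h_k$, let $r$ be the one with the smallest $h_k$. Then $g_r>0$ and $h_r>h_w$, so $0<\alpha_w<1<\gamma_w$. For every port $k\ne o$ we have $\alpha_k<1$ and
$$\gamma_k-\alpha_k=\frac{h_k}{g_r}\Big(\frac{g_r}{h_r}-\frac{g_k}{h_k}\Big)\ge0.$$
By the choice of $r$, this inequality is strict when $\alpha_k>0$. So there is $\kappa\in(0,1]$ such that
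$$\min(\gamma_k,1)-\alpha_k\ge\kappa\max(\alpha_k,0)\quad\text{for all ports }k\ne o.\tag{8}$$
From now on, $r$ and $w$ denote generators with these gates.

*The instance.* Put
$$\rho=\frac{\kappa^2}{200},\qquad\delta=\frac{2\rho^J}{1+\gamma_w},\qquad\Gamma=1+\gamma_w\delta,\qquad D=\frac{4\gamma_w}{\alpha_w}.$$
Then (4) holds. Let $c_r=0$, $c_n(y)=y$ and $c_w(y)=\gamma_wy^2/(2\delta)$. For all other $k$ let $c_k(y)=My$, where $M>\max_k\gamma_k$.

Every $x\in P$ satisfies
$$\sum_kc_k(x_k)\ge\gamma\cdot x-\gamma_w\delta/2\ge\Gamma-\gamma_w\delta/2.$$
Equality holds throughout only at $(x_n,x_w,x_r)=(1,\delta,D-1-\delta)$. This dispatch is feasible, so it is the unique efficient one. It satisfies (6).

*Equilibrium conditions.* Suppose this dispatch arises at an NE. By Lemma 1(c), $\pi_w>0$, and the payoff $m=\pi_n-1$ of $n$ is nonnegative. By Lemma 1(a) and (b), generator $w$ secures every output in $(0,\delta)$ at price $\pi_w$. Therefore
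$$\lambda+\gamma_w\mu=\pi_w\ge c_w'(\delta)=\gamma_w.\tag{9}$$

The function $E$ has at most $J-1$ breakpoints. So for some $t\in\{1,\rho,\dots,\rho^{J-1}\}$ it is affine on $[\rho t,t]$, with slope $d\ge0$. Then
$$E(t)\le dt,\qquad E(2\rho t)\ge d\rho t.$$
Put $\sigma=\mu+d$. If $m>2\sigma$, Lemma 2(a) gives $(1+t/2)(m-2\sigma)\le m$. Thus, whether or not $m>2\sigma$,
$$m\le6\sigma/t.\tag{10}$$
If $\sigma=0$, then $\mu=0$ and $\lambda=1$, contradicting (9). Hence $\sigma>0$.

*A profitable deviation.* Let $\tau=4\rho t/\kappa$, which is at most $1/2$, and let $x'\in P$ have $x'_n=1-\tau$. By (5), the generators with gates other than $o$ contribute at least $\tau-\delta$ to $\alpha\cdot x'$. By (8), both $(\gamma-\alpha)\cdot x'$ and
$$D-x'_r-\alpha\cdot x'=\sum_{k\ne r}(1-\alpha_k)x'_k$$
are at least $\kappa(\tau-\delta)$. Since $\alpha\cdot x'\ge1$, both $\gamma\cdot x'-\Gamma$ and $x_r-x'_r$ are at least
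$$\kappa\tau-(\kappa+\gamma_w)\delta\ge2\rho t.$$

By Lemma 2(b) with $H=2\rho t$, generator $n$ secures $1-\tau$ at price $\pi_n+\kappa\sigma/4$. By (10), its payoff is then at least
$$(1-\tau)\Big(m+\frac{\kappa\sigma}4\Big)\ge m+\sigma\Big(\frac\kappa8-\frac{24\rho}\kappa\Big)=m+\frac{\kappa\sigma}{200}>m.$$
This contradicts equilibrium. ∎

## V. Efficient NE: The Exact Condition

Call $n$ *replaceable at* $x\in P$ if some $x'\in P$ has $x'_n=0$ and $x'_k\ge x_k$ for all $k\ne n$. This is stronger than not being pivotal, since no rival may be turned down.

**Lemma 4.** A generator that is not exposed is replaceable at every $x\in P$.

*Proof.* If $n$ shares its node with another generator, move its output to that generator. So suppose that $n$ is alone at its node and that $x_n>0$.

Choose $x^0\in P$ with $x^0_n=0$. The difference $F=f(x^0)-f(x)$ is a DC flow with injections only at generator nodes. By (B1), it vanishes on blocks with one port. On a block with two ports it is a transfer between them.

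Delete the lines of the one-port blocks. Replace the lines of each two-port block by a single new edge that carries the amount transferred. Keep the meshes. All net injections are unchanged.

Decompose the resulting flow into directed cycles and directed paths from sources to sinks, all following the direction of flow. The paths that end at the node of $n$ have total weight $x_n$. Trim each of them so that it starts at its last node containing a generator other than $n$.

A trimmed path uses no line of a mesh. Otherwise, the part after that line would join a mesh to $n$ without meeting another generator. Each new edge on that part could be expanded to a path through its block, whose inner nodes are not ports and so contain no generator. This would expose $n$.

The sum of the trimmed paths therefore uses only new edges. On the edge for a block $B'$ it carries a fraction $t_{B'}\in[0,1]$ of the original amount. Define $F'=t_{B'}F$ on each two-port block $B'$, and $F'=0$ on all other blocks.

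By (B2), $F'$ is a DC flow. Its injection is $-x_n$ at the node of $n$, nonnegative at the other generator nodes, and zero elsewhere. On each line, $f(x)+F'$ lies between $f(x)$ and $f(x^0)$, so it respects the capacity. Adding the injections of $F'$ to $x$ gives the required $x'$. ∎

**Lemma 5.** Suppose every generator is replaceable at $x\in P$. Let $Q>\max_kc_k'(D)$ and $0\le\eta<1$, and let each generator $k$ bid $(0,(1-\eta)x_k,Q)$.

(a) If $\eta=0$, this is an NE with dispatch $x$ under the highest-price rule.

(b) If $\eta>0$ and no line binds at $x$, this is a $2\eta QD$-equilibrium under every tie-breaking rule. Its dispatch is within $\eta D$ of $x$ in each coordinate.

*Proof.* Every feasible dispatch $x'$ has bid cost at least $\eta QD$, with equality exactly when $x'\ge(1-\eta)x$. So $x$ is optimal, and every optimal dispatch is within $\eta D$ of $x$ in each coordinate.

In case (a), (1) gives $\pi_k\le Q$ for all $k$. The uniform price $Q$ satisfies (1) and (2) with zero line multipliers, so the highest-price rule selects it.

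In case (b), pair any optimal prices with $x$. No line binds, so (2) makes all prices equal. A generator with $x_k>0$ has bid slope $Q$ at $x_k$, so the common price is $Q$.

Fix $n$. The function $\phi(y)=Qy-c_n(y)$ is nondecreasing and $Q$-Lipschitz on $[0,D]$. So the current payoff of $n$ is at least $\phi(x_n)-\eta QD$.

Put $z=(1-\eta)x_n+\eta D$. Power balance gives $R(y)\ge Q\max(z-y,0)$, and replaceability gives $R(0)\le Qz$. By Lemma 1(a), a deviation that leads to output $y$ earns revenue at most
$$R(0)-R(y)\le Q\min(y,z)\le Q\min(y,x_n)+\eta QD.$$
Its payoff is therefore at most $\phi(x_n)+\eta QD$. Both claims follow. ∎

**Theorem 3.** Fix any instance and any bid format.

(a) If no generator is exposed, every feasible dispatch arises at an NE under the highest-price rule. In particular, an efficient NE exists.

(b) If no generator is exposed and the instance is strictly feasible, then for every tie-breaking rule and every $\varepsilon>0$ there is an $\varepsilon$-equilibrium of cost at most $\mathrm{OPT}+\varepsilon$.

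(c) If exactly one generator is exposed, an NE exists under the highest-price rule.

*Proof.* Part (a) follows from Lemmas 4 and 5(a). For (b), move an efficient dispatch slightly toward one at which no line binds, and apply Lemmas 4 and 5(b) with small $\eta$. For (c), choose $x\in P$ at which the exposed generator produces nothing. It is trivially replaceable there, and Lemma 4 covers the others, so Lemma 5(a) applies. ∎

Lemma 5(a) also applies to the dispatch $x_n=D$ in the instances of Section IV. Under the highest-price rule those instances therefore do have equilibria, and Theorem 1 bounds a finite price of stability from below by $K/9$.

**Theorem 4.** For three-dimensional bids and the highest-price rule, the following properties of a layout are equivalent.

1. No generator is exposed.
2. Every instance has an efficient NE.
3. For some finite $K$, every instance has an NE of cost at most $K\cdot\mathrm{OPT}$.
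4. The admittance vectors at which every instance has an efficient NE do not form a null set.

*Proof.* Property 1 implies property 2 by Theorem 3(a), and property 2 implies properties 3 and 4. If property 1 fails, then property 3 fails by Theorem 1, and property 4 fails by Theorem 2. ∎

**Corollary 1.** In the setting of Theorem 4:

(a) A graph guarantees an efficient NE for every placement of generators if and only if it is a tree.

(b) A 2-connected layout with at least three generator nodes guarantees an efficient NE if and only if no node has exactly one generator.

*Proof.* A tree has no mesh. If a graph has a cycle, placing one generator at each of three nodes of the cycle exposes all three. In (b), the whole graph is a mesh, so a generator is exposed exactly when it is alone at its node. ∎

**Example.** The three-node path in Example 2 of [1] satisfies Assumption 1 and is strictly feasible. By Theorem 3, it has an efficient NE under the highest-price rule. Under the rule of [1], it has nearly efficient $\varepsilon$-equilibria for every $\varepsilon>0$. The non-existence found there thus depends on how price ties are resolved. The other non-existence example in [1] has a pivotal generator.

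## VI. Payments Under the Second Price Mechanism

The Power Network Second Price (PNSP) mechanism of [1] uses the same dispatch as LMP, but pays generator $n$ the amount $R(0)-R(x_n)$. Exposure governs the size of the payments in both mechanisms.

**Theorem 5.** Consider three-dimensional bids, and let $\bar q=\max_{k\ne n}q_k$.

(a) If $n$ is not exposed, then in every instance and every outcome both its LMP revenue and its PNSP payment are at most $\bar qx_n$.

(b) If $n$ is exposed, there are instances and bids with $\bar q=1$ and $x_n=1/2$ for which both payments are arbitrarily large.

*Proof.* Lemma 1(a) gives $\pi_nx_n\le R(0)-R(x_n)$. This comparison of LMP and VCG-type payments is known; see [15].

For (a), Lemma 4 replaces $n$ by raising the outputs of its rivals by $x_n$ in total. Hence $R(0)-R(x_n)\le\bar qx_n$.

For (b), take the instance of Theorem 1. Let $r$ bid the constant slope 0, and let all other rivals bid the constant slope 1. Then $R(1/2)\ge2H$ by (7). Also $R(3)\le1$, by the dispatch $(x_n,x_w,x_r)=(3,1,D-4)$. By Lemma 1(b), generator $n$ secures output $1/2$ at price $2(2H-1)/5$, which is unbounded in $K$. ∎

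## VII. Conclusion

In the absence of pivotal generators, and with price ties resolved upward, the worst-case price of stability of a layout is either one or infinite. It is one exactly when no generator is exposed. A second generator at a node is never needed for this guarantee on a tree. In a 2-connected network with three or more generator nodes, it is needed at every one of them.

The guarantee concerns production cost at the best equilibrium. It does not imply low prices: the equilibria of Lemma 5 offer their scheduled output at zero, and they exist for arbitrarily large $Q$. We have not treated elastic demand or firms that own several generators. For the existence of an equilibrium that need not be efficient, Theorem 3 gives only a sufficient condition, and we leave the exact one open.
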